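# Minimax Rates, a Discontinuous Phase Transition and a Conditional Computational Gap in the Jittered Sparse β-model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jittering makes a network edge differentially private by flipping each edge indicator at random. We determine how accurately the sparse β-model can be estimated from such a release, when the orders of the density, of the number of hubs and of their polynomially growing strength are known. We find the minimax rate for the whole parameter vector up to constants, and a necessary and sufficient condition for consistency. When all edge probabilities vanish polynomially, we also find the minimax rate for the global density parameter, outside a subpolynomial window around a critical privacy level. The exponent of this rate can jump at the critical level. Under the $k$-partite planted clique conjecture, the optimal polynomial-time rate changes form at a second level, where the hubs become visible in the released degrees. Under the same conjecture, some models can be estimated consistently at a fixed privacy level, but not in polynomial time.

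## 1. Introduction.

Publishing a noisy copy of a sensitive network leaves analysts free to choose their own statistics. Jittering (Karwa, Krivitsky and Slavković, 2017) is the simplest way to do this under edge differential privacy. For a sparse network, however, almost every published edge is false, and it is natural to ask how much can still be learned.

Chang, Hu, Kolaczyk, Yao and Yi (2024), hereafter CHKYY, proposed a triangle-based moment estimator for the jittered β-model. Their Section 6 treats the sparse β-model of Chen, Kato and Leng (2021). This model has $p$ nodes, a global parameter $\xi\approx-\omega_1\log p$, and $s$ hubs with effects of about $\omega_2\log p$. Let $\gamma$ denote the signal retained by jittering, which has the order of the privacy level. For $\omega_2\le\omega_1<1/2$, their Theorem 4 bounds the errors for $\xi$ and for the hub effects by
$$
\frac{\log^{1/2}p}{\gamma p^{1/2-\omega_1}}+\frac{s\log^{1/2}p}{\gamma p^{3/2-\omega_1-\omega_2}}+\frac{\log^{1/2}p}{\gamma^3p^{1-2\omega_1}}+\frac{s\log p}{p},\tag{1.1}
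$$
provided that the two middle terms vanish. No lower bound is given. We show how far (1.1) can be improved when $0<\omega_2\le\omega_1$ and $s\asymp p^\kappa$ with $0<\kappa<1$, these exponents being known.

- First, we obtain the minimax rate for the whole parameter vector whenever consistency is possible. Throughout the range of CHKYY, it is smaller than (1.1) by a factor of order at least $p^{\omega_2}$. The restriction $\omega_1<1/2$ is not needed.
- Second, for $\omega_1>2\omega_2$, we obtain the minimax rate for $\xi$ on both sides of a critical level $\gamma_{\rm s}$. The phase transition found by CHKYY in dense networks concerns one estimator, and its rate exponent is continuous. The transition here concerns all estimators, and the exponent can jump.
- Third, under the $k$-partite planted clique conjecture, the same two rates are optimal in polynomial time, but with a critical level $\gamma_{\rm d}\ge\gamma_{\rm s}$. Polynomially below $\gamma_{\rm d}$, and under a mild proviso, no polynomial-time estimator of the hub effects is consistent.

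Mandal and Nandy (2026) study minimax private estimation in β-models with bounded parameters, from privatized degrees or through a trusted curator. Feng, Jin, Tian and Yan (2026) show that without privacy noise the triangle estimator is rate optimal for a single node in sparse networks. Mukherjee, Mukherjee and Sen (2018) find detection thresholds for sparse node effects, also without noise. To our knowledge, (1.1) is the best earlier result for the present problem.

The computational question is related to planted dense subgraphs (Chen and Xu, 2016). For that model, Schramm and Wein (2022) prove low-degree lower bounds for recovery, and Bresler and Jiang (2023) give a reduction covering part of the conjectured hard region. For $\xi$ we need to compare two planted models with different background densities. Skeja et al. (2026) study planted-versus-planted testing for low-degree polynomials. We use a reduction instead, and prove it in full.

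Section 2 sets out the model, and Section 3 gives the main results. Section 4 presents the comparison result behind the lower bounds. All proofs are in the supplement.

*Notation.* We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Let $F(t)=e^t/(1+e^t)$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. Constants in $\lesssim$ and $\asymp$ depend on neither $p$ nor $\gamma$.

## 2. The jittered sparse β-model.

### 2.1. Model and release mechanism.

The edges $X_{i,j}$, $i<j$, are independent with means
$$P_{i,j}=F(\xi+\check\theta_i+\check\theta_j)=F(\theta_i+\theta_j),\qquad \theta_i=\xi/2+\check\theta_i .$$
The hubs are the elements of $\mathcal S=\{i:\check\theta_i\ne0\}$. Jittering independently adds each absent edge with probability $\alpha$ and deletes each present edge with probability $\beta$. The released indicators $Z_{i,j}$ are thus independent with means $\alpha+\gamma P_{i,j}$, where $\gamma=1-\alpha-\beta$.

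As in CHKYY, $\alpha$ and $\beta$ are known, may depend on $p$, and lie in $(C_1,1/2)$ for a fixed $C_1>0$. The release is then $\pi$-edge differentially private with $\pi\asymp\gamma$.

**Condition 1.** Fix $0<\omega_2\le\omega_1$, $\kappa\in(0,1)$ and $M>0$, and put $s=p^\kappa$. The parameter lies in the set $\Theta$ defined by
$$|\xi+\omega_1\log p|\le M,\qquad \max_{i\in\mathcal S}|\check\theta_i-\omega_2\log p|\le M,\qquad s/2\le|\mathcal S|\le2s .$$

Put $h=p^{\omega_2}$ and $\eta=s/p$. A pair containing $j\in\{0,1,2\}$ hubs has odds of order $\rho_j=p^{-\omega_1}h^j$. Write $\bar\rho_2=\rho_2\wedge1$ and $\rho_2^*=\rho_2\wedge\rho_2^{-1}$. On the three blocks of pairs, $F'$ has orders $\rho_0$, $\rho_1$ and $\rho_2^*$. Their signal-to-noise ratios are therefore
$$A_0=\gamma p\rho_0,\qquad A_1=\gamma(sp)^{1/2}\rho_1,\qquad A_2=\gamma s\rho_2^* .$$
Note that $A_0A_2\le A_1^2$, with equality if $\omega_1\ge2\omega_2$. The two critical levels are
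$$\gamma_{\rm s}=\frac1{\rho_1p^{1/2}+\bar\rho_2s^{1/2}}\ \le\ \gamma_{\rm d}=\frac1{\rho_1p^{1/2}+\bar\rho_2sp^{-1/2}} .$$

### 2.2. Optimality and computation.

Estimators may use $(\alpha,\beta,\omega_1,\omega_2,\kappa,M)$, but not $\mathcal S$. A sequence $t_p$ is *attainable* if some estimator has error $O_{\rm p}(t_p)$ uniformly over $\Theta$. It is a *lower bound* if, for some $c_0>0$, every estimator satisfies
$$\liminf_{p\to\infty}\ \sup_\Theta\ \mathbb P(\text{error}\ge c_0t_p)\ge1/4 .$$
It is the *minimax rate* if it is both. The polynomial-time minimax rate is defined by restricting both requirements to polynomial-time estimators.

Algorithms may be randomized and nonuniform. As usual, real arithmetic and Gaussian sampling are understood to be carried out with polynomially many bits; see Ma and Wu (2015). Our hardness assumption is the $k$-partite planted clique conjecture of Brennan and Bresler (2020).

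**Condition 2.** Let $k\to\infty$ and $m\ge k^{1+c}$ for a fixed $c>0$, and divide $km$ vertices into $k$ known parts of size $m$. Under the null, the graph is $G(km,1/2)$. Under the alternative, a clique is added on one uniformly chosen vertex from each part. For every polynomial-time test, the two acceptance probabilities differ by $o(1)$.

## 3. Limits of estimation.

### 3.1. The whole parameter vector.

Consider the error $L=|\hat\xi-\xi|\vee\max_{i\in[p]}|\hat{\check\theta}_i-\check\theta_i|$, and let
$$r_p=\frac{(s\log p)^{1/2}}{A_1+A_2}+\frac1{A_1}+\frac1{A_0+A_2}.$$

**Theorem 1.** *Let Condition 1 hold. Then $r_p\wedge1$ is a lower bound for $L$. If $r_p\to0$, then $r_p$ is the minimax rate. In particular, uniformly consistent estimation is possible if and only if $r_p\to0$.*

The first term is the cost of the individual hub effects. The other two arise because two of the three blocks are needed to separate $\xi$ from the common level of the hubs.

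**Theorem 2.** *Let Condition 1 hold.*

(a) *If $r_p\to0$ and $\gamma\gg\gamma_{\rm d}\log^{1/2}p$, then $r_p$ is attainable in polynomial time.*

(b) *Let Condition 2 hold, and let $\gamma\le p^{-\epsilon}(\gamma_{\rm d}\wedge\bar\rho_2^{-1})$ for a fixed $\epsilon>0$. Then every polynomial-time estimator satisfies $\sup_\Theta\mathbb P\{L\ge(\omega_2/3)\log p\}\to1$.*

**Remark 1.** The proviso involving $\bar\rho_2$ holds automatically, after decreasing $\epsilon$, if $\omega_1>2\omega_2$, if $\kappa\ge1/2$, or if $\pi$ decays polynomially.

### 3.2. The global parameter and its phase transition.

We now consider the error $|\hat\xi-\xi|$. Let
$$r_p^{+}=1\wedge\frac1{A_0+A_1},\qquad r_p^{-}=1\wedge\Big(\frac1{A_0}+\frac{sh}{p}\Big).$$

**Theorem 3.** *Let Condition 1 hold with $\omega_1>2\omega_2$, and fix $\epsilon>0$.*

(a) *The minimax rate for $\xi$ is $r_p^+$ if $\gamma\gg\gamma_{\rm s}\log^{1/2}p$, and is $r_p^-$ if $\gamma\le p^{-\epsilon}\gamma_{\rm s}$.*

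(b) *The polynomial-time minimax rate for $\xi$ is $r_p^+$ if $\gamma\gg\gamma_{\rm d}\log^{1/2}p$. Under Condition 2, it is $r_p^-$ if $\gamma\le p^{-\epsilon}\gamma_{\rm d}$.*

**Remark 2.** (a) The rate $r_p^-$ is attained by counting released edges and ignoring the hubs. Polynomially below the critical level, no procedure of the relevant class improves on this by more than a constant factor.

(b) When $A_1>A_0$, we attain $r_p^+$ by a ratio of alternating path counts. It uses the cancellation behind the triangle identity of CHKYY and the cycle identities of Feng et al. (2026). Here the paths are taken long in order to suppress the privacy noise.

### 3.3. Two examples.

**Example 1.** Let $(\omega_1,\omega_2,\kappa)=(0.45,0.2,0.75)$. The bound (1.1) requires $\gamma\gg p^{-1/30}\log^{1/6}p$. Here $\gamma_{\rm s}\asymp p^{-0.325}$ and $\gamma_{\rm d}\asymp p^{-0.25}$. The whole vector is consistently estimable exactly when $\gamma\gg p^{-0.325}\log^{1/2}p$. For $\gamma=p^{-g}$, the optimal rates for $\xi$ are as follows.

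| Privacy level | All estimators | Polynomial time (Condition 2) |
|---|---|---|
| $0<g<0.25$ | $p^{g-0.625}$ | $p^{g-0.625}$ |
| $0.25<g<0.325$ | $p^{g-0.625}$ | $p^{-0.05}$ |
| $0.325<g\le0.5$ | $p^{-0.05}$ | $p^{-0.05}$ |

The minimax exponent drops from $0.3$ to $0.05$ at $g=0.325$. The polynomial-time exponent drops from $0.375$ to $0.05$ at $g=0.25$.

**Example 2.** Let $(\omega_1,\omega_2,\kappa)=(1.1,0.5,0.4)$, with $\pi$ fixed. Then $r_p\asymp p^{-0.1}\log^{1/2}p$, while $\gamma_{\rm d}\asymp p^{0.1}$ and $r_p^-=1$. All parameters are consistently estimable. Under Condition 2, not even $\xi$ is consistently estimable in polynomial time.

This difficulty is caused by the release mechanism. Suppose instead that the degrees are released with discrete Laplace noise at the same $\pi$, as in Karwa and Slavković (2016). By Bernstein's inequality, the released degrees are uniformly $O_{\rm p}(\log p)$ for non-hubs and $\{1+o_{\rm p}(1)\}pe^{\xi+\check\theta_i}\asymp p^{0.4}$ for hubs. Their sum is $\{1+o_{\rm p}(1)\}p^2e^\xi$. Consistent estimates can then be read off in linear time.

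**Remark 3.** CHKYY allow $o(\log p)$ in place of $M$, and our lower bounds apply to any class containing $\Theta$. Their estimator does not use the exponents, whereas ours do. We do not treat adaptation, the case $\omega_2=0$, the rate for $\xi$ alone when $\omega_1\le2\omega_2$, or the subpolynomial windows left by Theorems 2 and 3.

## 4. Comparison of planted Gaussian arrays.

Fix $d\ge1$ and $\epsilon\in(0,1)$. For each $p$, let $\nu$ be a law on $[0,1]^d$ with a bounded number of atoms, one of which, $x_*$, has mass $1-\eta$. Let
$$f(x,x')=f_0+\ell^\top(x+x')+x^\top\Lambda x',$$
with $\Lambda$ symmetric. The array $G_\nu$ has entries $f(x_i,x_j)+W_{i,j}$, $i<j$, where the $x_i\sim\nu$ and $W_{i,j}\sim\mathcal N(0,1)$ are all independent. Put $\lambda=\|\Lambda\|$, $e_0=\mathbb E x_1$ and $v=\ell+\Lambda e_0$. We assume that
$$\lambda(1+\eta p^{1/2})+|v|p^{1/2}\le p^{-\epsilon}.\tag{4.1}$$
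We work in either of two settings.

- (S) $\lambda^2s\to0$, and all tests are allowed.
- (C) Condition 2 holds, and only polynomial-time tests are allowed.

Write $G\approx G'$ if the acceptance probabilities of every allowed test under $G$ and $G'$ differ by $o(1)$.

**Proposition 1.** *Let (4.1) hold.*

(a) *In setting (C), every polynomial-time algorithm recovers $\{i:x_i\ne x_*\}$ from $G_\nu$ with probability $o(1)$.*

(b) *In either setting, if $|v|s=O(1)$, then $G_\nu\approx\{f(e_0,e_0)+W_{i,j}\}_{i<j}$.*

(c) *There is an integer $n_0$, depending only on $\epsilon$, such that the following holds in either setting. If $\nu'$ satisfies the same assumptions with the same $f$, and has the same mixed moments as $\nu$ up to order $n_0$, then $G_\nu\approx G_{\nu'}$. The heavy atoms of $\nu$ and $\nu'$ may differ.*

The proof reveals a few increasingly weak Gaussian observations of the $x_i$, in the spirit of stochastic localization (Eldan, 2013). These suffice to simulate the whole array except for a quadratic term centred at a posterior mean. That term is then shown to be invisible.

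In setting (C) we use the rejection kernels of Ma and Wu (2015), a variant of the diagonal embedding of Brennan, Bresler and Huleihel (2019), and the Gaussian rotations of Brennan and Bresler (2020) and Bresler and Jiang (2023). Our rotation matrix is sampled from the posterior. Moment-matched priors are a classical tool for functional estimation (Lepski, Nemirovski and Spokoiny, 1999).

## Supplement: technical proofs.

Throughout, $p$ is large, and $c,C$ denote positive constants. Case distinctions that depend on $p$ are handled along subsequences. Put $Y_{i,j}=(Z_{i,j}-\alpha)/\gamma$. These variables are independent, have means $P_{i,j}$, and range over an interval of length $\gamma^{-1}$. Besides the inequalities of Hoeffding, Bernstein, Le Cam and Fano, we use the following.

**Inequality 1** (a case of Theorem 1.6 of Tropp, 2012). *Let $R$ be an $n_1\times n_2$ matrix with independent centred entries, bounded in absolute value by $1$, with variances at most $w$. Then*
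$$\mathbb P(\|R\|>t)\le(n_1+n_2)\exp\Big\{-\frac{t^2}{2w(n_1\vee n_2)+2t/3}\Big\}.$$

### A. Proof of Theorem 1.

We need two lemmas, which are proved in Section E. Both hold uniformly over $\Theta$.

**Lemma 1.** *If $\gamma\gg\gamma_{\rm s}\log^{1/2}p$, some estimator $\hat{\mathcal S}$ equals $\mathcal S$ with probability $1-o(1)$. If $\gamma\gg\gamma_{\rm d}\log^{1/2}p$, it can be computed in polynomial time.*

**Lemma 2.** *If $\mathcal S$ is known, there is a polynomial-time estimator with $\max_{i\in\mathcal S}|\hat\theta_i-\theta_i|=O_{\rm p}\{(s\log p)^{1/2}/A_2\}$.*

#### A.1. Lower bound.

The means of the $Z_{i,j}$ lie in $[C_1,1-C_1]$. The Kullback–Leibler divergence between two parameter values is therefore at most $C\gamma^2\sum_{i<j}(P_{i,j}-P'_{i,j})^2$. Fix $\mathcal S$ of size $\lceil s\rceil$, and start from $\xi=\log\rho_0$ and $\check\theta_i=\log h$ on $\mathcal S$. For $0<\delta\le M/2$, consider three perturbations.

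1. Add $\delta$ to one hub effect. The divergence is at most $C\delta^2(A_1+A_2)^2/s$.
2. Add $2\delta$ to $\xi$ and subtract $\delta$ from every hub effect. Pairs of hubs are unaffected, so the divergence is at most $C\delta^2(A_0+A_1)^2$.
3. Add $\delta$ to $\xi$ and subtract $\delta$ from every hub effect. Mixed pairs are unaffected, so the divergence is at most $C\delta^2(A_0+A_2)^2$.

Fano's inequality over the choice of hub in the first perturbation gives the lower bound $1\wedge\{(s\log p)^{1/2}/(A_1+A_2)\}$. Le Cam's inequality applied to the other two shows that
$$1\wedge(A_0+A_1)^{-1}\quad\text{and}\quad1\wedge(A_0+A_2)^{-1}\quad\text{are lower bounds for }|\hat\xi-\xi|.\tag{A.1}$$
Since $A_0\wedge A_2\le A_1$, we have $A_1^{-1}\le2(A_0+A_1)^{-1}+2(A_1+A_2)^{-1}$. Hence $r_p\wedge1$ is a lower bound.

#### A.2. Upper bound.

We first describe a one-dimensional fit. Suppose that the pairs in a set $\mathcal B$ have log-odds $t_{i,j}+ax$, where $a\ne0$ is a known constant. Suppose also that $x$ and the $t_{i,j}$ lie in known intervals of bounded length, over which $F'\asymp w$. Given estimates $\hat t_{i,j}$ clipped to their intervals, let $\hat x$ minimize $|\sum_{\mathcal B}\{F(\hat t_{i,j}+ax')-Y_{i,j}\}|$ over the admissible $x'$. The sum is monotone in $x'$ with slope of order $w|\mathcal B|$. Comparing its values at $\hat x$ and $x$ gives
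$$|\hat x-x|\lesssim\max_{\mathcal B}|\hat t_{i,j}-t_{i,j}|+\frac{|\sum_{\mathcal B}(Y_{i,j}-P_{i,j})|}{w|\mathcal B|}.\tag{A.2}$$
If $\mathcal B$ is the block of pairs containing $j$ hubs, the last term is $O_{\rm p}(A_j^{-1})$.

Now $r_p\to0$ implies $\gamma/\gamma_{\rm s}\ge(A_1+A_2)s^{-1/2}\gg\log^{1/2}p$. By Lemma 1, a procedure that uses $\hat{\mathcal S}$ agrees with probability $1-o(1)$ with the same procedure using $\mathcal S$. We may thus treat $\mathcal S$ as known.

*Case 1: $A_1\ge A_2$.* For each $i\in\mathcal S$, fit $t_i=\xi+\check\theta_i$ on $\{i\}\times\mathcal S^c$. By (A.2) and Hoeffding's inequality, the maximal error is $O_{\rm p}\{(s\log p)^{1/2}/A_1\}$. If $A_0\ge A_2$, fit $\xi$ on the pairs of non-hubs. Otherwise fit it on the pairs of hubs, whose log-odds are $t_i+t_j-\xi$. This adds $O_{\rm p}\{(A_0\vee A_2)^{-1}\}$ to the error.

*Case 2: $A_2>A_1$.* Estimate $\theta_i$, $i\in\mathcal S$, by Lemma 2. Then fit $\xi$ on the mixed pairs, whose log-odds are $\theta_i+\xi/2$. This adds $O_{\rm p}(A_1^{-1})$.

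In both cases the hub effects follow by subtraction, the other effects are set to zero, and $L=O_{\rm p}(r_p)$. $\Box$

### B. Proof of Theorem 2.

Part (a) follows from Lemma 1, since the remaining steps in Section A.2 take polynomial time.

For (b), let the $x_i$ be independent Bernoulli$(\eta)$, and put $\xi=\log\rho_0$ and $\check\theta_i=x_i\log h$. This parameter lies in $\Theta$ with probability $1-o(1)$. With $d=1$ and $x_*=0$, choose $f_0,\ell,\Lambda$ so that $f(x_i,x_j)=\Phi^{-1}(\alpha+\gamma P_{i,j})$. Thresholding $G_\nu$ at zero then produces exactly the jittered network.

Since $\Phi^{-1}$ is Lipschitz on $[C_1,1-C_1]$, we have $|\ell|\lesssim\gamma\rho_1$ and $\lambda\lesssim\gamma\bar\rho_2$. The left side of (4.1) is $O(\gamma\bar\rho_2+\gamma/\gamma_{\rm d})$, so (4.1) holds with a smaller $\epsilon$. If $L<(\log h)/3$, thresholding the estimated effects at $(\log h)/2$ recovers the hubs. By Proposition 1(a), this has probability $o(1)$ under the prior. $\Box$

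### C. Proof of Theorem 3.

All estimates of $\xi$ are clipped to its known range, so the rate $1$ is always attained. By (A.1), $r_p^+$ is always a lower bound.

#### C.1. Upper bound $r_p^+$.

By Lemma 1 we may treat $\mathcal S$ as known. If $A_0\ge A_1$, apply (A.2) to the pairs of non-hubs. Suppose then that $A_1>A_0\vee1$. Since $A_1^2=A_0A_2$, we have $A_2>A_1$. Since $(A_1+A_2)s^{-1/2}=\gamma/\gamma_{\rm s}\to\infty$, it follows that
$$(\gamma\rho_2)^{-2}\le s.\tag{C.1}$$

Fix an odd $n$ such that $s\rho_2^{n-3}\le1$, which is possible because $\omega_1>2\omega_2$. Split $\mathcal S^c$ evenly into $V_0,V_n$, and split $\mathcal S$ evenly into $V_1,\dots,V_{n-1}$. Define
$$N_1=\sum_{i_0\in V_0,\dots,i_n\in V_n}\ \prod_{l\text{ odd}}Y_{i_{l-1},i_l}\prod_{l\text{ even}}(1-Y_{i_{l-1},i_l}),$$
where $l\in[n]$, and define $N_2$ by exchanging $Y$ and $1-Y$. Both are computed by matrix products. The alternating sum of the log-odds along each path is $\theta_{i_0}+\theta_{i_n}=\xi$. Hence $\mathbb EN_1=e^\xi\,\mathbb EN_2$. We take $\hat\xi=\log(N_1/N_2)$, with an arbitrary value if this is undefined. By Chebyshev's inequality it suffices to show that ${\rm Var}(N)/(\mathbb EN)^2\lesssim A_1^{-2}$ for $N=N_1,N_2$.

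The factors in position $l$ have means of a common order $m_l$. Write each factor as its mean plus a centred variable, and group the terms by the set $E\subset[n]$ of centred positions. Let $V(E)=\bigcup_{l\in E}\{l-1,l\}$. Distinct monomials in the centred variables are orthogonal. A monomial of type $E$ has variance at most $\gamma^{-2|E|}$ and a coefficient of order $\prod_{j\notin V(E)}|V_j|\prod_{l\notin E}m_l$. Therefore
$$\frac{{\rm Var}(N)}{(\mathbb EN)^2}\lesssim\sum_{E\ne\emptyset}\frac{\prod_{l\in E}(\gamma m_l)^{-2}}{\prod_{j\in V(E)}|V_j|}.$$
Each summand factorizes over the maximal runs of consecutive positions in $E$. The end positions have $m_l\gtrsim\rho_1$, and the inner positions have $m_l\gtrsim\rho_2$. Using (C.1), we bound each run up to a constant.

- A run of $j\ge1$ inner positions contributes at most $(\gamma\rho_2)^{-2}s^{j-1}/s^{j+1}=A_2^{-2}\le A_1^{-2}$.
- A run of one end position and $j\ge0$ inner positions contributes at most $(\gamma\rho_1)^{-2}s^j/(ps^{j+1})=A_1^{-2}$.
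- In the full run, at least $(n-3)/2$ inner positions have $m_l\asymp1$, and for them $\gamma^{-2}\le s\rho_2^2$. The contribution is at most $(\gamma\rho_1)^{-4}s^{n-2}\rho_2^{n-3}/(p^2s^{n-1})=A_1^{-4}s\rho_2^{n-3}\le A_1^{-2}$.

As $A_1>1$ and $n$ is fixed, the required bound follows.

#### C.2. Upper bound $r_p^-$.

We may assume that $\eta h\le1\le A_0$. The average $\bar Y$ of all the $Y_{i,j}$ has mean $F(\xi)\{1+O(\eta h)\}$ and standard deviation $O(\rho_0/A_0)$. Clipping $\bar Y$ to the range of $F(\xi)$ and inverting $F$ gives the error $O_{\rm p}(A_0^{-1}+\eta h)$.

#### C.3. Lower bound $r_p^-$.

Draw $u_1,\dots,u_p$ independently and set $\theta_i=\log(\rho_2^{1/2}u_i)$. With probability $1-\eta$, let $u_i=e^\delta/h$, where $0\le\delta\le M/2$. Otherwise $i$ is a hub, and $u_i$ is drawn from a law on a fixed finite subset of $[e^{-M/2},1]$. Then $\xi=\log\rho_0+2\delta$, and the parameter lies in $\Theta$ with probability $1-o(1)$. We compare a prior having $\delta=0$ with a prior having $\delta>0$.

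The odds of the pair $(i,j)$ are $t=\rho_2u_iu_j\le\rho_2$. On $[0,1]$, each derivative of $t\mapsto\Phi^{-1}\{\alpha+\gamma t/(1+t)\}$ is $O(\gamma)$. Fix $d\ge1$ with $\rho_2^{d+1}\le p^{-3}$, and replace this function by its Taylor polynomial of degree $d$ at zero. The result has the form $f(x_i,x_j)$, where
$$x_i=(u_i,u_i^2,\dots,u_i^d)^\top,\qquad\ell=0,\qquad\lambda\lesssim\gamma\rho_2,\qquad|e_0|\lesssim h^{-1}+\eta .$$
Thresholding $G_\nu$ at zero gives the jittered network up to total variation $O(p^{-1})$.

The left side of (4.1) is $O(\rho_2+\gamma/\gamma_{\rm d})$. Thus (4.1) holds with a smaller $\epsilon$, whatever the hub law, if $\gamma\le p^{-\epsilon}\gamma_{\rm d}$. If $\gamma\le p^{-\epsilon}\gamma_{\rm s}$, then also $\lambda^2s\to0$. We use setting (S) for part (a) and setting (C) for part (b).

*Case 1: $\eta h>1\wedge A_0^{-1}$.* Here $r_p^-\asymp1\wedge\eta h$. Let $J=n_0d$, and fix distinct points $b_0,\dots,b_J$ in $[e^{-M/2},1]$. The first prior has the uniform hub law on these points. The second gives $b_l$ the weight $(J+1)^{-1}+\Delta_l$, where
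$$\eta\sum_{l=0}^J\Delta_lb_l^{\,j}=-(1-\eta)(e^{j\delta}-1)h^{-j},\qquad j=0,\dots,J.$$
This Vandermonde system has a fixed invertible matrix, so $\max_l|\Delta_l|\lesssim\delta/(\eta h)$. The weights sum to one, by the equation for $j=0$. They are positive if $\delta=c_1(1\wedge\eta h)$ with $c_1$ small. The two laws of $u_i$ now share their first $J$ moments, so the two laws of $x_i$ share all mixed moments up to order $n_0$. Proposition 1(c) gives $G_\nu\approx G_{\nu'}$.

*Case 2: $\eta h\le1\wedge A_0^{-1}$.* Here $r_p^-\asymp1\wedge A_0^{-1}$. Under both priors let all hubs have $u_i=1$, and take $\delta=c_1(1\wedge A_0^{-1})$ for the second. Under both, $|e_0|\lesssim h^{-1}$ and $|v|s\lesssim\gamma\rho_1s=A_0\eta h\le1$. By Proposition 1(b), each array may be replaced by one with a constant mean. The two constants differ by $O(\lambda\delta h^{-2})=O(\gamma\rho_0\delta)$. The total variation distance between the constant-mean arrays is thus $O(A_0\delta)$, which is at most $1/4$ for small $c_1$.

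In both cases, the two error probabilities of any allowed test sum to at least $3/4-o(1)$. The two values of $\xi$ differ by $2\delta\asymp r_p^-$. Considering the test that selects the value nearer to $\hat\xi$ completes the proof. $\Box$

### D. Proof of Proposition 1.

#### D.1. A decomposition of the array.

For parts (a) and (c), let $T=\lceil1/\epsilon\rceil$ and $\mu_t=p^{-t\epsilon/2}$ for $t\in[T]$. For part (b), let $T=1$ and $\mu_1=p^{-\epsilon/2}\wedge(p^{1/2}s^{-1}\log p)$. In both cases $\eta\mu_T\le p^{-1/2}\log p$. Put $\sigma=(T+1)^{-1/2}$.

Introduce $y_{t,i}=\mu_tx_i+g_{t,i}$ for $t\in[T]$ and $i\in[p]$, with independent standard normal $g_{t,i}\in\mathbb R^d$. Let $\nu_{t,i}$ be the law of $x_i$ given $y_{1,i},\dots,y_{t,i}$, and let $e_{t,i}$ be its mean, so that $e_{0,i}=e_0$. Write $\bar e_i=e_{T-1,i}$.

Call $y$ *good* if all its coordinates are at most $\log p$ in absolute value. This has probability $1-o(1)$. For good $y$, Bayes' formula gives ${\rm d}\nu_{t,i}/{\rm d}\nu_{t-1,i}=1+O(\mu_t\log p)$. Integrating $x-x_*$ against $\nu_{t,i}-\nu_{t-1,i}$, we obtain
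$$\nu_{t,i}(x\ne x_*)\le2\eta,\qquad|e_{t,i}-e_{t-1,i}|\lesssim\eta\mu_t\log p,\qquad|e_{T,i}-\bar e_i|\lesssim p^{-1/2}\log^2p.\tag{D.1}$$

Let $a_{1,i}=v$, and $a_{t,i}=\Lambda(e_{t-1,i}-e_{t-2,i})$ for $t\ge2$. Then $\sum_ta_{t,i}=\ell+\Lambda\bar e_i$. With $z_i=x_i-\bar e_i$ and $H_{i,j}=z_i^\top\Lambda z_j$, expanding gives
$$f(x_i,x_j)=f_0-\bar e_i^\top\Lambda\bar e_j+\sum_{t=1}^T(x_i^\top a_{t,j}+a_{t,i}^\top x_j)+H_{i,j}.\tag{D.2}$$
Define a linear map $K_t$ from $(\mathbb R^d)^p$ to arrays by $(K_tw)_{i,j}=\mu_t^{-1}(w_i^\top a_{t,j}+a_{t,i}^\top w_j)$. It depends only on $y_1,\dots,y_{t-1}$, and $\|K_t\|\le2\mu_t^{-1}p^{1/2}\max_i|a_{t,i}|$.

By (4.1), and by $|v|s=O(1)$ in part (b), we have $\|K_1\|=o(1)$. For $t\ge2$ and good $y$, (D.1) gives $\|K_t\|\lesssim\lambda\eta p^{1/2+\epsilon/2}\log p=o(1)$. Redefine $K_t$ to be zero whenever its norm exceeds $\sigma$. This changes nothing for good $y$.

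With fresh standard normal arrays $\zeta_0,\dots,\zeta_T$, let
$$D=(f_0-\bar e_i^\top\Lambda\bar e_j)_{i<j}+\sum_{t=1}^T\{K_ty_t+(\sigma^2I-K_tK_t^\top)^{1/2}\zeta_t\},$$
$$G^0=D+\sigma\zeta_0,\qquad G^1=D+H+\sigma\zeta_0 .$$
The $t$-th summand in $D$ equals $\mu_tK_tx+W_t$, where $W_t=K_tg_t+(\sigma^2I-K_tK_t^\top)^{1/2}\zeta_t$. Given $x$ and all $(g_{t'},\zeta_{t'})$ with $1\le t'<t$, the array $W_t$ is $\mathcal N(0,\sigma^2I)$. Hence $W=\sigma\zeta_0+\sum_tW_t$ is standard normal and independent of $x$. For good $y$, (D.2) gives $G^1_{i,j}=f(x_i,x_j)+W_{i,j}$. Therefore
$$d_{\rm TV}\{(x,G^1),(x,G_\nu)\}=o(1).\tag{D.3}$$
Given $y$, the array $D$ is independent of $x$, and the $x_i$ are independent with laws $\nu_{T,i}$. We next prove that $G^1\approx G^0$.

#### D.2. Setting (S).

Fix a good $y$. It suffices to show that $H+\sigma\zeta_0$ and $\sigma\zeta_0$ are at total variation distance $o(1)$, uniformly in $y$. Let $\mathcal E$ be the event that at most $3s$ of the $x_i$ differ from $x_*$. By (D.1), it has probability $1-o(1)$, and on it $\sum_i|z_i|^2\lesssim s$.

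The likelihood ratio, with the mixture over $x$ restricted to $\mathcal E$, has mean $1-o(1)$. Its second moment is
$$\mathbb E\big\{1_{\mathcal E}1_{\mathcal E'}\exp(\sigma^{-2}\langle H,H'\rangle)\big\},$$
where primes denote a conditionally independent copy. Put $Q=\sum_iz_iz_i'^\top$. On $\mathcal E\cap\mathcal E'$ we have $\|Q\|_F\le Cs$ and
$$2\langle H,H'\rangle={\rm tr}(\Lambda Q\Lambda Q^\top)-\sum_i(z_i^\top\Lambda z_i)(z_i'^\top\Lambda z_i')\le\lambda^2\|Q\|_F^2+C\lambda^2s.$$
Each entry of $Q$ is a sum of independent bounded variables. By (D.1), its mean is $O(\log^4p)$ and its variance is $O(p\eta^2)=O(s)$. Bernstein's inequality gives $\mathbb P(\|Q\|_F>t)\lesssim e^{-ct^2/s}$ for $0\le t\le Cs$. Since $\lambda^2s\to0$, integrating this tail bounds the second moment by $1+O(\lambda^2s)$. The likelihood ratio therefore tends to $1$ in $L^1$.

#### D.3. Setting (C).

Take an instance of Condition 2 with $k=\lceil p^{1/2-\epsilon/4}\rceil$ and $m=\lceil p^{1/2}\rceil$. We map it in polynomial time to $G^0$ under the null and to $G^1$ under the alternative, up to total variation $o(1)$. Let $\mu=1/\log p$.

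*Step 1: Gaussian entries.* Replace each edge by a draw from $\mathcal N(\mu,1)$. Replace each non-edge by a draw from the density proportional to $\{2\phi(t)-\phi(t-\mu)\}_+$. The expression in braces is negative only if $t>\mu^{-1}\log2$. A fair bit is therefore mapped to $\mathcal N(0,1)$ up to total variation $\exp(-c\log^2p)$.

*Step 2: the diagonal.* For each part, create $2m$ positions. Draw a vector of diagonal entries by adding $\mu$ to one uniformly chosen coordinate of an $\mathcal N(0,I_{2m})$ vector. Let $q_u$ be the posterior probability that the chosen coordinate was $u$. With probability $1-o(1)$, all diagonal entries are $O(\log^{1/2}p)$, and then $q_u\le1/m$ for all $u$ in all parts.

Select $m$ positions with inclusion probabilities $mq_u$, for example by systematic sampling, and place the original vertices of the part there. Fill all missing off-diagonal entries with fresh $\mathcal N(0,1)$ variables.

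Under the alternative, given the diagonal, the clique vertex lands at $u$ with probability $q_u$. Its position and the diagonal therefore have the same joint law as the chosen coordinate and the diagonal. Under the null, the diagonal of each part has $\chi^2$-divergence $(e^{\mu^2}-1)/(2m)$ from pure noise, and $k/m\to0$.

Up to total variation $o(1)$, we now have a symmetric matrix $\Gamma$ of order $2km$ with independent standard normal noise on and above the diagonal. Its signal is $0$ under the null. Under the alternative its signal is $\mu1_{\mathcal K}1_{\mathcal K}^\top$, where $\mathcal K$ contains one position from each part.

*Step 3: rotation.* Sample $y$ from its marginal law and form $D$. Split $[p]$ evenly into $k$ groups, one for each part. For each position $u$ and each node $i$ in the corresponding group, draw $x_i^u\sim\nu_{T,i}$ independently. For $l\in[d]$, let $R_l$ be the block-diagonal $p\times2km$ matrix whose entries within blocks are $(x_i^u-\bar e_i)_l$. Define
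$$\Psi(\Gamma)=\Big(\mu^{-1}\sum_{l,l'}\Lambda_{l,l'}R_l\Gamma R_{l'}^\top\Big)_{i<j},$$
viewed as a linear map of the entries of $\Gamma$ on and above the diagonal.

Fix a good $y$. By (D.1), the entries of each block of $R_l$ have variances at most $2\eta$ and means $O(p^{-1/2}\log^2p)$. The blocks have dimensions $O(p^{1/2+\epsilon/4})\times O(p^{1/2})$. Bound their means in Frobenius norm and their centred parts by Inequality 1. With probability $1-o(1)$,
$$\max_l\|R_l\|^2\lesssim(1+\eta p^{1/2})p^{\epsilon/4}\log^4p .$$
By (4.1), $\|\Psi\|\lesssim\lambda\mu^{-1}\max_l\|R_l\|^2=o(1)$. We output
$$D+\Psi(\Gamma)+(\sigma^2I-\Psi\Psi^\top)^{1/2}\zeta,$$
with a fresh standard normal array $\zeta$. If $\|\Psi\|>\sigma$, the output is arbitrary.

Given $D$ and all the $x_i^u$, the noise in the last two terms is $\mathcal N(0,\sigma^2I)$. Under the null, the output is thus $G^0$, and given $y$ it is independent of the $x_i^u$. Under the alternative, put $x_i=x_i^u$, where $u$ is the element of $\mathcal K$ in the part corresponding to $i$. Given $y$, these $x_i$ are independent with laws $\nu_{T,i}$. Moreover $\Psi(\mu1_{\mathcal K}1_{\mathcal K}^\top)=H$. Hence $x$ and the output have the joint law of $(x,G^1)$. All these statements hold up to total variation $o(1)$, so Condition 2 yields $G^1\approx G^0$.

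#### D.4. Proof of part (a).

Apply a recovery algorithm to the output of Step 3, obtaining $\hat{\mathcal S}$. Accept if $|\hat{\mathcal S}|\ge s/2$ and each part has a position $u$ such that $x_i^u\ne x_*$ for all $i\in\hat{\mathcal S}$ in the corresponding group. By (D.3), the acceptance probability under the alternative is at least the recovery probability minus $o(1)$.

Under the null, condition on a good $y$ and on the output. If $|\hat{\mathcal S}|\ge s/2$, some group contains $j\ge1\vee\{s/(2k)\}$ elements of $\hat{\mathcal S}$. By independence and (D.1), the acceptance probability is at most $2m(2\eta)^j$. For $\kappa<1/2$ this is $O(m\eta)=o(1)$. For $\kappa\ge1/2$ it is $o(1)$ because $j\gtrsim p^{\epsilon/4}$. Condition 2 now proves (a).

#### D.5. Proof of part (b).

Here $T=1$, $\bar e_i=e_0$, and $K_1$ is deterministic. The $\chi^2$-divergence of $y_{1,i}$ from $\mathcal N(\mu_1e_0,I_d)$ is $\mathbb E\exp(\mu_1^2z^\top z')-1$, where $z,z'$ are independent copies of $x_1-e_0$. These are bounded and centred, with $\mathbb E|z|^2\lesssim\eta$. The divergence is therefore $O(\mu_1^4\eta^2)$.

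Since $p\mu_1^4\eta^2\le\mu_1^2\log^2p\to0$, we may replace every $y_{1,i}$ in $G^0$ by $\mu_1e_0+g_{1,i}$. The resulting array has standard normal noise and constant mean $f_0-e_0^\top\Lambda e_0+2e_0^\top v=f(e_0,e_0)$.

#### D.6. Proof of part (c).

It remains to compare the arrays $G^0$ built from $\nu$ and from $\nu'$. Relative to pure noise, the likelihood of $(y_{1,i},\dots,y_{t,i})$ at $x$ is $e^{\psi(x)}$, where
$$\psi(x)=\sum_{t'\le t}\big(\mu_{t'}y_{t',i}^\top x-\mu_{t'}^2|x|^2/2\big).$$
For good $y$, this quadratic polynomial satisfies $|\psi|\le p^{-\epsilon/3}$ on $[0,1]^d$. Let $n=\lceil30/\epsilon\rceil$ and $n_0=2n+1$, and expand the exponential to order $n$. By moment matching, the integrals of $e^\psi$ and of $xe^\psi$ under the two priors differ by $O(p^{-10})$. The integrals of $e^\psi$ are $1+o(1)$.

Consequently the two marginal densities of $y$ have ratio $1+O(p^{-9})$ on the good set. On that set the two versions of each $e_{t,i}$ differ by $O(p^{-10})$. As $\mu_T\ge p^{-1}$, the two versions of each $K_t$ differ by $O(p^{-17/2})$ in operator norm.

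Given $y$, the array $G^0$ is Gaussian. Its mean is $(f_0-\bar e_i^\top\Lambda\bar e_j)_{i<j}+\sum_tK_ty_t$, and its covariance is $I-\sum_tK_tK_t^\top\succeq\sigma^2I$. For good $y$, the two means differ by $O(p^{-7})$ in Euclidean norm, and the two covariances by $O(p^{-7})$ in Frobenius norm. The total variation distance is therefore $o(1)$. $\Box$

### E. Proofs of Lemmas 1 and 2.

#### E.1. Proof of Lemma 1.

Let $U_i=\sum_{j\ne i}Y_{i,j}$. All non-hubs have the same $\mathbb EU_i$. For a hub $i$ and a non-hub $l$,
$$\mathbb EU_i-\mathbb EU_l=\sum_{j\ne i,l}(P_{i,j}-P_{l,j})\gtrsim p\rho_1+s\bar\rho_2=p^{1/2}/\gamma_{\rm d}.$$
Indeed, all terms are nonnegative, and each non-hub $j$ contributes order $\rho_1$. If $\omega_2<\omega_1$, then $\rho_1\ll\bar\rho_2$ and each hub $j$ contributes order $\bar\rho_2$. If $\omega_2=\omega_1$, then $p\rho_1\ge s\bar\rho_2$.

By Hoeffding's inequality, $\max_i|U_i-\mathbb EU_i|\le b:=\gamma^{-1}(p\log p)^{1/2}$ with probability at least $1-2/p$. If $\gamma\gg\gamma_{\rm d}\log^{1/2}p$, the hubs are then exactly the nodes whose $U_i$ exceeds the median by more than $2b$.

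Now suppose only that $\gamma\gg\gamma_{\rm s}\log^{1/2}p$. If $\bar\rho_2s^{1/2}\le\rho_1p^{1/2}$, then $\gamma_{\rm d}\le2\gamma_{\rm s}$ and we are done. Otherwise $\rho_1\ll\bar\rho_2$ and $\gamma^2\bar\rho_2^2s\gg\log p$. Choose $\tau\asymp\bar\rho_2$ such that $P_{i,j}\ge2\tau$ for pairs of hubs and $P_{i,j}\le\tau/2$ for all other pairs. Let $\hat{\mathcal S}$ maximize $\sum_{\{i,j\}\subset V}(Y_{i,j}-\tau)$ over $V\subset[p]$.

Suppose that $|V\triangle\mathcal S|=n\ge1$. The larger of the two sets has at least $n/2$ elements outside the other. So the number $N$ of pairs contained in exactly one of them is at least $n(|\mathcal S|-1)/4$. The objective at $V$ minus that at $\mathcal S$ is a sum of $N$ independent terms, each with mean at most $-\tau/2$. By Hoeffding's inequality it is nonnegative with probability at most $\exp(-N\gamma^2\tau^2/2)$. Hence
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\sum_{n\ge1}p^n\exp(-cns\gamma^2\bar\rho_2^2)=o(1).\qquad\Box$$

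#### E.2. Proof of Lemma 2.

All indices below range over $\mathcal S$. Let $\hat\theta$ minimize the convex function
$$\sum_{i<j}\big\{\log(1+e^{t_i+t_j})-Y_{i,j}(t_i+t_j)\big\}$$
over the box $\max_i|t_i-\tfrac12\log\rho_2|\le2M$, which contains the true value. Put $\Delta_i=\hat\theta_i-\theta_i$. By Hoeffding's inequality,
$$E:=\max_i\Big|\sum_{j\ne i}(Y_{i,j}-P_{i,j})\Big|=O_{\rm p}\{\gamma^{-1}(s\log p)^{1/2}\}.$$
The mean value theorem gives $F(\hat\theta_i+\hat\theta_j)-P_{i,j}=w_{i,j}(\Delta_i+\Delta_j)$ with $w_{i,j}\asymp\rho_2^*$. Moving one coordinate towards its true value is feasible. Optimality therefore implies that $\sum_{j\ne i}w_{i,j}(\Delta_i+\Delta_j)$ is at most $E$ if $\Delta_i>0$, and at least $-E$ if $\Delta_i<0$.

Let $\bar\Delta=\max_i|\Delta_i|$. Since these inequalities are symmetric under a change of sign, we may assume that $\bar\Delta=\Delta_{i_0}>0$. The inequality at $i_0$ has nonnegative terms, so
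$$\sum_{j\ne i_0}(\bar\Delta+\Delta_j)\lesssim E/\rho_2^* .$$
If no $\Delta_j$ is negative, this gives $\bar\Delta\lesssim E/(s\rho_2^*)$. If $\Delta_{i_1}<0$, then
$$-E\le\sum_{j\ne i_1}w_{i_1,j}\Delta_j=\sum_{j\ne i_1}w_{i_1,j}(\bar\Delta+\Delta_j)-\bar\Delta\sum_{j\ne i_1}w_{i_1,j}\le CE+C\rho_2^*\bar\Delta-cs\rho_2^*\bar\Delta,$$
which gives the same bound. Finally, $E/(s\rho_2^*)=O_{\rm p}\{(s\log p)^{1/2}/A_2\}$. $\Box$
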